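\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Certifying Individually Fair Ranking from a Few Items per Query}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the individual fairness of a learning-to-rank model can be certified without reading most of the items in long training queries. Bower et al.\ (2021) proved that their optimal transport regularizer converges uniformly at rate $n^{-1/2}$, given $n$ queries with all $M$ items of each. We generalize their theorem to a multilevel estimator that subsamples the items. For parametric scoring models and Lipschitz output distances, the estimator keeps the rate $n^{-1/2}$ while reading $O(\log^4 n)$ items per query on average, whatever the list length, the fair metric and the transport budget. The main step shows that the worst-case perturbation of a list can be evaluated to accuracy $O(m^{-1/2})$ from $m$ of its items, in any feature dimension. We also prove nearly matching lower bounds for all adaptive procedures. When the model class has metric entropy $u^{-a}$ with $0<a<2$, accuracy $\tau$ takes $\Theta(\tau^{-2}\min\{M,\tau^{-2}\}^{a/2})$ items, while every procedure that reads whole lists needs $\Omega(M\tau^{-2})$.
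\end{abstract}

\section{Introduction}

Ranking models decide which applicants a recruiter sees and which pages a search engine shows. Individual fairness asks such a model to treat similar candidates alike \citep{dwork}. \citet{bower} made this requirement trainable in their method SenSTIR. They define a regularizer $R(h)$ that measures how much an adversary can change the output of a scoring model $h$ by perturbing queries within a budget $\eps$ in a fair metric. Their main theorem says that, with probability at least $1-t$, the version $\hat R$ computed from $n$ training queries satisfies
\begin{equation}\label{eq:old}
\sup_{h\in\cH}|\hat R(h)-R(h)|\le \frac{48(J(\cD)+\eps^{-1}D_\cX D_\cY)}{\sqrt n}+D_\cY\Big(\frac{\log\frac2t}{2n}\Big)^{1/2}+\frac{D_\cY\eta_d}{\eps}.
\end{equation}
Here $J(\cD)$ is an entropy integral, $D_\cX$ and $D_\cY$ are diameters, and $\eta_d$ is the error of the learned fair metric. A small value of $\hat R$ therefore certifies fairness on unseen queries.

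Such a certificate consumes two resources:
\begin{enumerate}
\item queries, which are the independent units of the sample;
\item items, each of which must be retrieved, featurized and perturbed by the adversary.
\end{enumerate}
The bound \eqref{eq:old} counts only the first, and it needs all $M$ items of every query. Its cost in items thus grows linearly with $M$, and no sharper analysis of $\hat R$ can change this. In practice long lists are subsampled. For example, the web search experiment of \citet{bower} keeps 20 pages per query. The bound \eqref{eq:old} then applies to the short lists and says nothing about the full ones.

In this paper we (i) extend \eqref{eq:old} to an estimator that reads few items from most queries and still certifies the full lists, and (ii) show that the number of items it reads is essentially optimal. For a given accuracy, this number stays bounded as $M\to\infty$.

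\subsection{Related work}

The regularizer and its dual form come from \citet{sensei}. The proof of \eqref{eq:old} follows the analysis of Wasserstein robust learning by \citet{lee}. Later work gives better guarantees for small radii \citep{gao,azizian}. Most recently, \citet{birrell} compare empirical and population robust risks for a family of transport costs, with a bound that does not depend on the radius. Our sampling error is also free of $\eps$, but that is not our main contribution. All of these results treat a data point, here a query, as fully observed. They are therefore subject to our lower bound for procedures that read whole lists.

In learning to rank, \citet{tewari} prove bounds on the number of queries that do not grow with the list length, again from whole lists. \citet{chen} sample both queries and documents, for losses that average over pairs of documents. The regularizer is not such an average, because the adversary chooses all its perturbations jointly after seeing the list. \citet{levin} give general sketching rates for functions that are continuous with respect to a notion of sampling. In our problem the difficulty is to establish a useful form of continuity. Continuity in the transport distance between lists leads to rates that deteriorate with the feature dimension \citep{fournier}.

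We borrow three ideas. The first is that $c$-transforms do not increase uniform metric entropy, which \citet{hundrieser} use to show that empirical transport costs adapt to the simpler marginal. The second is multilevel Monte Carlo \citep{heinrich,giles}, which has been applied to nested expectations \citep{gileshaji} and to optimization problems built from them \citep{sen}. The third is the problem of estimating a mixture of coins from adaptive flips \citep{leevaliant}. Our lower bound embeds many copies of that problem in the regularizer.

\section{Problem formulation}

Items lie in a Polish space $\cX$ with a continuous fair pseudometric $d_\cX$. A list $q=(x_1,\dots,x_m)\in\cX^m$ has empirical measure $\mu_q=\frac1m\sum_j\delta_{x_j}$. Queries are lists of length $M$ drawn from a distribution $Q$. For two lists of equal length, $d_\cQ(q,q')$ is the optimal transport cost between $\mu_q$ and $\mu_{q'}$ with ground cost $d_\cX$.

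A scoring model $h\in\cH$ is a continuous real function on $\cX$, and $h(q)=(h(x_1),\dots,h(x_m))$. Score vectors of equal length are compared by a continuous function $d_\cY\ge0$. We write $d_h(q,q')=d_\cY(h(q),h(q'))$.

\subsection{The invariance regularizer}

The regularizer of \citet{bower} is
\[
R(h)=\sup_\Pi\big\{\Ex_\Pi[d_h(q,q')]\;:\;\Ex_\Pi[d_\cQ(q,q')]\le\eps\big\},
\]
where $\eps>0$ and $\Pi$ ranges over distributions on $\cX^M\times\cX^M$ with first marginal $Q$. Since $d_h$ and $d_\cQ$ are continuous, it has the dual form \citep[Theorem 2.3]{sensei}
\begin{equation}\label{eq:dual}
R(h)=\inf_{\lambda\ge0}\{\lambda\eps+\Ex_{q\sim Q}[r_\lambda(h,q)]\},\qquad
r_\lambda(h,q)=\sup_{q'}\{d_h(q,q')-\lambda d_\cQ(q,q')\}.
\end{equation}
This is Lagrangian duality with the identity coupling as a strictly feasible point, so $d_\cY$ need not satisfy the triangle inequality. We use $r_\lambda(h,q)$ for lists $q$ of any length, with $q'$ ranging over lists of the same length.

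The fair metric is usually learned. We write $\hat d_\cX$ for the learned continuous pseudometric, and $\hat d_\cQ$ and $\hat r_\lambda$ for the quantities built from it.

\paragraph{Subsampled queries} Given a query $q$, draw an i.i.d.\ sequence of items from $\mu_q$. For $m<M$, let $q^m$ be the list of its first $m$ terms. Let $q^M=q$.

\section{Algorithm}

One could replace each query $q$ by $q^m$ and compute the usual empirical regularizer. This has a bias of order $m^{-1/2}$ (Appendix~\ref{app:lower}), so accuracy $\tau$ takes about $\tau^{-2}$ items from each of $\tau^{-2}$ queries. Algorithm~\ref{alg} instead starts from very short lists and corrects their bias with a few longer ones. The correction is applied to the dual objective, before minimizing over $\lambda$.

\begin{algorithm}[H]
\DontPrintSemicolon
\KwIn{Lengths $1\le m_0<\dots<m_K\le M$; sample sizes $n_0,\dots,n_K$; a bound $D_\cY$ on $d_\cY$}
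\For{$\ell=0,\dots,K$}{
Take fresh independent queries $q_1,\dots,q_{n_\ell}\sim Q$ and subsample each one\;
$\hat F_\ell(h,\lambda)\leftarrow\frac1{n_\ell}\sum_{i=1}^{n_\ell}\big[\hat r_\lambda(h,q_i^{m_\ell})-\hat r_\lambda(h,q_i^{m_{\ell-1}})\big]$, omitting the second term if $\ell=0$\;
}
\Return $\hat R(h)=\inf_{0\le\lambda\le D_\cY/\eps}\big\{\lambda\eps+\sum_{\ell=0}^K\hat F_\ell(h,\lambda)\big\}$ for $h\in\cH$\;
\caption{Multilevel estimate of the invariance regularizer}\label{alg}
\end{algorithm}

The algorithm reads at most $\sum_\ell n_\ell m_\ell$ items, and the same items serve every $h$. When $K=0$ and $m_0=M$, it returns the empirical regularizer in \eqref{eq:old}.

\section{Theoretical Results}

Let $\cD=\{d_h:h\in\cH\}$, with the uniform norm over pairs of lists of the lengths in use. Let $N(\cD,u)$ be the least number of balls of radius $u$, with arbitrary centers, that cover $\cD$. Set
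\[
J(\cD,\sigma)=\int_0^\sigma\sqrt{\log N(\cD,u)}\,du,\qquad J(\cD)=J(\cD,\infty).
\]
For $y,y'\in[0,1]^m$, let $\gamma_{y,y'}=\frac1m\sum_j\delta_{(y_j,y_j')}$. We write $W$ for the 1-Wasserstein distance on $[0,1]$, and on $[0,1]^2$ with the $\ell_1$ ground cost. The letters $c,C$ denote positive universal constants.

\medskip\noindent\textbf{Assumption A1.} $d_\cY\le D_\cY$.

\medskip\noindent\textbf{Assumption A2.} $\sup_{x,x'}|\hat d_\cX(x,x')-d_\cX(x,x')|\le\eta_d$.

\medskip\noindent\textbf{Assumption A3.} Scores lie in $[0,1]$. There is a concave nondecreasing $\omega:[0,\infty)\to[0,D_\cY]$, vanishing exactly at $0$, such that
\[
|d_\cY(y,y')-d_\cY(z,z')|\le\omega\big(W(\gamma_{y,y'},\gamma_{z,z'})\big)
\]
for any two pairs of score vectors. The two pairs may have different lengths.

\medskip
Assumptions A1 and A2 are those of \citet{bower}, without the bound on the diameter of $\cX$. Assumption A3 relates $d_\cY$ across list lengths and is needed only when items are subsampled. Section~\ref{sec:examples} verifies it for common output distances. We assume no relation between $h$ and $d_\cX$.

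\begin{theorem}\label{thm:main}
Assume A1, A2 and $J(\cD)<\infty$. If $m_0<M$, assume also A3. Let $\sigma_0=D_\cY$ and $\sigma_\ell=\omega(m_{\ell-1}^{-1/2})$ for $\ell\ge1$. For $t\in(0,1)$, with probability at least $1-t$, Algorithm~\ref{alg} satisfies
\[
\sup_{h\in\cH}|\hat R(h)-R(h)|\le
C\sum_{\ell=0}^K\frac{J(\cD,\sigma_\ell)+\sigma_\ell\sqrt{\log\frac{2D_\cY}{t\sigma_\ell}}}{\sqrt{n_\ell}}
+C\,\omega(m_K^{-1/2})\,\mathbf 1\{m_K<M\}+\kappa\frac{D_\cY\eta_d}{\eps}.
\]
Here $\kappa=1$ if $\hat d_\cX$ is independent of the sample, and $\kappa=2K+1$ in general.
\end{theorem}

With $K=0$ and $m_0=M$, this is \eqref{eq:old} without the term $\eps^{-1}D_\cX D_\cY$, up to the value of the universal constant. For $K>0$, the long lists enter with small weights $\sigma_\ell$, so few of them are needed.

The proofs are in the appendix. The central estimate (Lemma~\ref{lem:sub}) is that, for every model $h$ and every query $q$,
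\[
\Ex\sup_{\lambda\ge0}|r_\lambda(h,q^m)-r_\lambda(h,q)|\le C\,\omega(m^{-1/2}).
\]
This holds even when $q^m$ is far from $q$ in $d_\cQ$, as is typical in high dimension. An adversary acting on one list does not have to imitate the perturbed items of the other. It only has to reproduce the distribution of their scores at a similar cost, and scores are one-dimensional.

For the next two results we consider the \emph{Lipschitz case}: A1 and A3 hold with $D_\cY=1$ and $\omega(s)=\min\{s,1\}$, and the norm on $\cD$ runs over all lengths up to $M$. A general Lipschitz constant is handled by rescaling $d_\cY$.

\begin{corollary}\label{cor}
In the Lipschitz case, assume A2 with $\hat d_\cX$ independent of the sample. Suppose $\log N(\cD,u)\le p\log(e/u)$ for $u\le1$, where $p\ge1$. For every $n$ and $M$, Algorithm~\ref{alg} can be run with at most $Cn$ queries and $Cn\log^4(2\min\{M,n\})$ items so that, with probability at least $1-t$,
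\[
\sup_{h\in\cH}|\hat R(h)-R(h)|\le C\sqrt{\frac{p+\log(2/t)}{n}}+\frac{\eta_d}{\eps}.
\]
\end{corollary}

We next ask how many items are necessary. A \emph{procedure} knows $d_\cX$, $d_\cY$, $\cH$ and $\eps$, and has access to an unlimited i.i.d.\ sequence of queries. One read reveals the item at a chosen position of a chosen query. The choices may be adaptive and randomized. The procedure is \emph{$\tau$-accurate} if, for every $Q$, its output satisfies $\sup_h|\hat R(h)-R(h)|\le\tau$ with probability at least $9/10$.

Fix a nonincreasing function $\cE:(0,1]\to[1,\infty)$. Let $B^*$ be the least $B$ such that every problem in the Lipschitz case with $\log N(\cD,\cdot)\le\cE$ has a $\tau$-accurate procedure making at most $B$ reads. Define
\[
S(v)=\sup_{v\le u\le1}\cE(u)\min\{1,Mu^2\}.
\]

\begin{theorem}\label{thm:minimax}
There is a universal $C$ such that, for all $\cE$, $M\ge1$, $\eps>0$ and $0<\tau\le1/C$:
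\begin{enumerate}
\item[(a)] $C^{-1}\tau^{-2}S(C\tau)\le B^*\le C\tau^{-2}S(\tau/4)\log^5(1/\tau)$.
\item[(b)] If $\cE(u)=u^{-a}$, then up to constants depending only on $a$,
\[
B^*\asymp\begin{cases}\tau^{-2}\min\{M,\tau^{-2}\}^{a/2},&0<a<2,\\ \tau^{-a}\min\{M,\tau^{-2}\},&a>2.\end{cases}
\]
\item[(c)] For some problem in this family, every $\tau$-accurate procedure must, in the worst case, read from at least $C^{-1}\tau^{-2}\sup_{C\tau\le u\le1}u^2\cE(u)$ different queries. A procedure that reads whole lists needs $M$ times as many items.
\end{enumerate}
The upper bounds are attained by Algorithm~\ref{alg} applied to a finite net of $\cH$.
\end{theorem}

Comparing (a) with (c), subsampling replaces the weight $Mu^2$ by $\min\{1,Mu^2\}$.

Finally, $d_\cQ$ lets the adversary reorder a list at no cost. When $d_\cY$ compares scores position by position, one may prefer to keep each item paired with its own perturbation. The method covers this variant too.

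\begin{proposition}\label{prop}
Replace $d_\cQ(q,q')$ by $\frac1m\sum_{j=1}^md_\cX(x_j,x_j')$, and likewise for $\hat d_\cQ$. Then Theorem~\ref{thm:main} holds with each $\omega(m^{-1/2})$ replaced by $\omega(m^{-1/2}\log(em))$.
\end{proposition}

\section{Examples}\label{sec:examples}

\paragraph{Output distances} By Kantorovich duality, the following choices of $d_\cY$ belong to the Lipschitz case:
\begin{itemize}
\item $\frac1{2m}\|y-y'\|_2^2$, which is the distance used to train SenSTIR, divided by the list length;
\item $\frac1m\|y-y'\|_1$, and the distance $W$ between the two empirical score distributions;
\item $\frac1{m^2}\sum_{i,j}|\varsigma(y_i-y_j)-\varsigma(y_i'-y_j')|$ with $\varsigma$ the logistic function, which is the average change in the Plackett--Luce probability that one item precedes another.
\end{itemize}
The distance $m^{-1/2}\|y-y'\|_2$ satisfies A3 with $\omega(s)=\min\{\sqrt{2s},1\}$. The maximum norm and Kendall's tau between deterministic rankings have no modulus that tends to zero, so we obtain no saving for them.

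\paragraph{Model classes} Under A3, $\|d_h-d_{h'}\|_\infty\le\omega(2\|h-h'\|_\infty)$, so the entropy of $\cD$ is bounded independently of $M$. In the Lipschitz case, bounded linear scores with $p$ weights have entropy $O(p\log(e/u))$. A H\"older ball of smoothness $s$ on $[0,1]^d$ has entropy $O(u^{-d/s})$. Table~\ref{tab} compares the resulting item counts.

\begin{table}[h]
\centering
\caption{Order of the number of items read for accuracy $\tau$, in the Lipschitz case with a known metric. The last column is optimal up to its logarithmic factor in the first row, and up to constants in the others.}\label{tab}
\medskip
\begin{tabular}{llll}
\toprule
Entropy $\cE(u)$ & From \eqref{eq:old} & Whole lists, lower bound & This paper\\
\midrule
$p\log(e/u)$ & $M(p+D_\cX^2\eps^{-2})\tau^{-2}$ & $Mp\tau^{-2}$ & $p\tau^{-2}\log^4(p/\tau)$\\
$u^{-a}$, $0<a<2$ & $M(1+D_\cX^2\eps^{-2})\tau^{-2}$ & $M\tau^{-2}$ & $\min\{M,\tau^{-2}\}^{a/2}\tau^{-2}$\\
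$u^{-a}$, $a>2$ & no bound & $M\tau^{-a}$ & $\min\{M,\tau^{-2}\}\tau^{-a}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

The invariance regularizer for individually fair ranking can be estimated uniformly from a number of items that does not grow with the list length. In the Lipschitz case our lower bounds show that this number is nearly optimal in the worst case. The results are statistical: as in \eqref{eq:old}, the inner maximization is taken to be exact, and we have run no experiments. The logarithmic gap for parametric classes remains open, as does the case of distances between deterministic rankings.

\appendix
\section{Proofs of Theoretical Results}

By rescaling $d_\cY$ we may assume $D_\cY=1$. The function $\lambda\mapsto r_\lambda(h,q)$ is a supremum of nonincreasing affine functions and takes values in $[0,1]$, so it is continuous and nonincreasing. Also
\begin{equation}\label{eq:lip}
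|r_\lambda(h,q)-r_\lambda(h',q)|\le\|d_h-d_{h'}\|_\infty .
\end{equation}
The objective in \eqref{eq:dual} is at most $1$ at $\lambda=0$ and exceeds $1$ for $\lambda>1/\eps$. Its infimum may therefore be taken over $[0,1/\eps]$.

We write $\mu f=\int f\,d\mu$, and $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm. We use symmetrization, Dudley's entropy bound, and the entropy bound $Cu^{-d}$ for bounded 1-Lipschitz functions on $[0,1]^d$, $d=1,2$ \citep{vdvw}. The suprema of empirical processes below can be restricted to countable dense sets, so they are measurable.

\subsection{A maximal inequality}

The following lemma is used twice, for sampling items and for sampling queries.

\begin{lemma}\label{lem:max}
Let $\xi_1,\dots,\xi_n$ be i.i.d.\ with law $P$ and empirical measure $P_n$. Let $T$ be a subset of a normed space with $J(T,1)<\infty$, and let $0<\sigma\le1$. Suppose that the functions $g_\theta(\lambda,\xi)$, $\theta\in T$, satisfy:
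\begin{enumerate}
\item[(i)] $\lambda\mapsto g_\theta(\lambda,\xi)$ is continuous on $[0,\infty)$ with total variation at most $2$;
\item[(ii)] $|g_\theta-g_{\theta'}|\le2\|\theta-\theta'\|$ everywhere;
\item[(iii)] $\|\sup_\lambda|g_\theta(\lambda,\xi_1)|\|_{\psi_2}\le A\sigma$ for each $\theta$.
\end{enumerate}
Then there are a constant $C_A$ and a random variable $V\ge0$ with $\|V\|_{\psi_2}\le1$ such that
\[
\sup_{\theta,\lambda}|(P_n-P)g_\theta(\lambda,\cdot)|\le\frac{C_A}{\sqrt n}\Big(J(T,\sigma)+\sigma\sqrt{\log(e/\sigma)}+\sigma V\Big).
\]
\end{lemma}

\begin{proof}
Constants in this proof may depend on $A$.

\emph{Step 1: one function.} Let $g$ have total variation at most $4$ in $\lambda$. Suppose its envelope $G(\xi)=\sup_\lambda|g(\lambda,\xi)|$ has $\|G\|_{\psi_2}\le Cs$, where $s\le1$. We claim that $Z=\sup_\lambda|(P_n-P)g(\lambda,\cdot)|$ satisfies
\begin{equation}\label{eq:one}
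\Ex Z\le Cs\sqrt{\log(e/s)/n},\qquad\|Z-\Ex Z\|_{\psi_2}\le Cs/\sqrt n.
\end{equation}
Let $v(\lambda)\in[0,4]$ be the average over $i$ of the variation of $g(\cdot,\xi_i)$ on $[0,\lambda]$. Then
\[
P_n\big(g(\lambda,\cdot)-g(\lambda',\cdot)\big)^2\le4|v(\lambda)-v(\lambda')|.
\]
So the functions $g(\lambda,\cdot)$, together with $0$, are covered by at most $2+16/u^2$ balls of radius $u$ in $L^2(P_n)$. Their norms are at most $\hat s=(P_nG^2)^{1/2}$. Symmetrization and Dudley's bound give
\[
\Ex Z\le \frac C{\sqrt n}\,\Ex\int_0^{\hat s}\sqrt{\log(2+16/u^2)}\,du .
\]
The integral is concave and increasing in $\hat s$, and $\Ex\hat s\le Cs$. Jensen's inequality gives the first claim.

For the second we argue as \citet{kontorovich} does. The $i$-th increment of the Doob martingale of $Z$ is at most $(G(\xi_i)+PG)/n$ in absolute value. Given the past, it is therefore centered and sub-Gaussian with norm at most $Cs/n$. Multiplying the bounds on the conditional moment generating functions proves the claim.

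\emph{Step 2: chaining.} Let $s_j=2^{-j}\sigma$ and $N_j=N(T,s_j)$. Choose maps $\pi_j:T\to T$ with at most $N_j$ values and $\|\theta-\pi_j\theta\|\le2s_j$. By (ii), with uniform convergence,
\[
g_\theta=g_{\pi_0\theta}+\sum_{j\ge1}(g_{\pi_j\theta}-g_{\pi_{j-1}\theta}).
\]
As $\theta$ varies, the $j$-th term ranges over at most $N_j^2$ functions. Step 1 applies to each with $s=s_j$, by (iii) for $j=0$ and by (ii) for $j\ge1$. By \eqref{eq:one} and a union bound, the largest value of $Z$ among them is at most
\[
Cn^{-1/2}s_j\Big(\sqrt{\log(e/s_j)}+\sqrt{\log N_j}+V_j\Big),\qquad V_j\ge0,\quad\|V_j\|_{\psi_2}\le1.
\]
Sum over $j$, use $\sum_js_j\sqrt{\log N_j}\le2J(T,\sigma)$, and take $V=\sum_j2^{-j-1}V_j$.
\end{proof}

\subsection{Transferring a perturbation from one list to another}

Fix $h$ and assume A3. Let $\cF$ be the set of 1-Lipschitz functions $f:[0,1]\to[0,1]$. It is convex and compact in the uniform norm, and $W(\alpha,\beta)=\max_{f\in\cF}(\alpha-\beta)f$ for distributions on $[0,1]$. For $\nu\ge0$ define
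\[
f^\nu(x)=\sup_{x'\in\cX}\{f(h(x'))-\nu d_\cX(x,x')\}\in[0,1].
\]
Let $\alpha_q$ be the empirical distribution of the scores $h(q)$. For two lists of any lengths, set
\[
\Gamma_1(q,\tilde q)=W(\alpha_q,\alpha_{\tilde q}),\qquad
\Gamma_2(q,\tilde q)=\sup_{f\in\cF,\,\nu\ge0}|(\mu_q-\mu_{\tilde q})f^\nu|.
\]

\begin{lemma}\label{lem:transfer}
Let $q$ and $\tilde q$ have lengths at least $m$, and let $\delta=m^{-1/2}$. Then
\[
\sup_{\lambda\ge0}|r_\lambda(h,q)-r_\lambda(h,\tilde q)|\le\omega(\delta)\Big(C+\frac{\Gamma_1(q,\tilde q)+\Gamma_2(q,\tilde q)}\delta\Big).
\]
\end{lemma}

\begin{proof}
Let $L=\omega(\delta)/\delta$. Since $\omega$ is concave and nondecreasing, $\omega(s)\le\omega(\delta)+Ls$ for all $s$. Fix $\lambda$ and set $\nu=\lambda/L$. Write $\tilde q=(\tilde x_1,\dots,\tilde x_k)$. Given a perturbation $q'$ of $q$, we build a perturbation $\tilde q'$ of $\tilde q$ that does almost as well.

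\emph{Step 1: a randomized perturbation.} Integrating $f(h(x'))-\nu d_\cX(x,x')\le f^\nu(x)$ against an optimal coupling of $\mu_q$ and $\mu_{q'}$ gives
\begin{equation}\label{eq:weak}
\alpha_{q'}f\le\mu_qf^\nu+\nu d_\cQ(q,q')\qquad\text{for all }f\in\cF.
\end{equation}
Let $U=(U_1,\dots,U_k)$ range over tuples of finitely supported distributions on $\cX$. Let $\beta_U$ be the image of $\frac1k\sum_jU_j$ under $h$, and let $\mathrm{cost}(U)=\frac1k\sum_j\int d_\cX(\tilde x_j,\cdot)\,dU_j$.

The function $(\alpha_{q'}-\beta_U)f+\nu\,\mathrm{cost}(U)$ is affine in each of $U$ and $f$, and it is continuous in $f$ on the compact convex set $\cF$. Under these conditions the infimum and the maximum can be exchanged \citep{fan}. For fixed $f$, the infimum over $U$ separates over the items. With \eqref{eq:weak}, this gives
\[
\inf_U\{W(\alpha_{q'},\beta_U)+\nu\,\mathrm{cost}(U)\}
=\max_{f\in\cF}\{\alpha_{q'}f-\mu_{\tilde q}f^\nu\}\le\nu d_\cQ(q,q')+\Gamma_2 .
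\]
Choose $U$ within $\delta/2$ of the infimum.

\emph{Step 2: rounding.} Draw $\tilde x_j'\sim U_j$ independently and let $\tilde q'=(\tilde x_1',\dots,\tilde x_k')$. Then $\Ex\,d_\cQ(\tilde q,\tilde q')\le\mathrm{cost}(U)$. At each point, the distribution function of $\alpha_{\tilde q'}$ is an unbiased estimate of that of $\beta_U$, with variance at most $1/(4k)$. On the line, $W$ is the $L^1$ distance between distribution functions, so $\Ex\,W(\beta_U,\alpha_{\tilde q'})\le\delta/2$. Hence some realization satisfies
\begin{equation}\label{eq:round}
W(\alpha_{q'},\alpha_{\tilde q'})+\nu d_\cQ(\tilde q,\tilde q')\le\nu d_\cQ(q,q')+\Gamma_2+\delta .
\end{equation}

\emph{Step 3: reordering.} Let $\gamma=\gamma_{h(q),h(q')}$. There is a measure $\gamma_0=\frac1k\sum_j\delta_{(u_j,v_j)}$ with $W(\gamma,\gamma_0)\le C\delta$. To see this, take a path of length at most $C\sqrt k$ that passes within $C/\sqrt k$ of every point of the square, and move $\gamma$ onto it. Cut the mass into $k$ consecutive pieces of mass $1/k$, splitting atoms if needed, and collapse each piece to a point of its arc. The collapse costs at most the length of the path divided by $k$.

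Because the ground cost is $\ell_1$, the marginals $\gamma_0^1,\gamma_0^2$ of $\gamma_0$ satisfy $W(\alpha_q,\gamma_0^1)+W(\alpha_{q'},\gamma_0^2)\le C\delta$. Index the atoms so that the $u_j$ are in the same order as the $h(\tilde x_j)$. Then reorder $\tilde q'$ so that the $h(\tilde x_j')$ are in the same order as the $v_j$. This does not affect \eqref{eq:round}. Monotone matchings are optimal on the line, so $\tilde\gamma=\gamma_{h(\tilde q),h(\tilde q')}$ satisfies $W(\gamma_0,\tilde\gamma)\le W(\gamma_0^1,\alpha_{\tilde q})+W(\gamma_0^2,\alpha_{\tilde q'})$. The triangle inequality now gives
\begin{equation}\label{eq:joint}
W(\gamma,\tilde\gamma)\le\Gamma_1+W(\alpha_{q'},\alpha_{\tilde q'})+C\delta .
\end{equation}

\emph{Step 4: conclusion.} By A3, $d_h(q,q')\le d_h(\tilde q,\tilde q')+\omega(\delta)+LW(\gamma,\tilde\gamma)$. Insert \eqref{eq:joint} and \eqref{eq:round}, and use $L\nu=\lambda$:
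\[
d_h(q,q')-\lambda d_\cQ(q,q')\le d_h(\tilde q,\tilde q')-\lambda d_\cQ(\tilde q,\tilde q')+L(\Gamma_1+\Gamma_2)+C\omega(\delta).
\]
The first two terms on the right sum to at most $r_\lambda(h,\tilde q)$. Take the supremum over $q'$, and then exchange the roles of $q$ and $\tilde q$.
\end{proof}

\begin{lemma}\label{lem:sub}
For every $h$, every $q\in\cX^M$ and every $m\le M$,
\[
\Big\|\sup_{\lambda\ge0}|r_\lambda(h,q^m)-r_\lambda(h,q)|\Big\|_{\psi_2}\le C\omega(m^{-1/2}).
\]
\end{lemma}

\begin{proof}
The case $m=M$ is trivial. Otherwise $q^m$ is an i.i.d.\ sample from $\mu_q$. The function $f^\nu(x)$ lies in $[0,1]$, is continuous and nonincreasing in $\nu$, and is 1-Lipschitz in $f$ for the uniform norm. Also $J(\cF,1)\le C$. Apply Lemma~\ref{lem:max} with $T=\cF$ and $\sigma=1$, first to $g_f(\nu,x)=f(h(x))$ and then to $g_f(\nu,x)=f^\nu(x)$. This gives $\|\Gamma_i(q,q^m)\|_{\psi_2}\le Cm^{-1/2}$ for $i=1,2$. Lemma~\ref{lem:transfer} finishes the proof.
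\end{proof}

\subsection{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose first that $\hat d_\cX=d_\cX$. Let $\xi$ consist of a query and its sequence of sampled items. Then $\hat F_\ell(h,\lambda)$ is the mean of $n_\ell$ independent copies of
\[
g_h(\lambda,\xi)=r_\lambda(h,q^{m_\ell})-r_\lambda(h,q^{m_{\ell-1}}),
\]
with no second term if $\ell=0$. We apply Lemma~\ref{lem:max} with $T=\cD$ and $\sigma=\sigma_\ell$. Condition (i) holds by monotonicity, and (ii) by \eqref{eq:lip}. Condition (iii) is immediate for $\ell=0$. For $\ell\ge1$, compare both terms with $r_\lambda(h,q)$ and use Lemma~\ref{lem:sub} conditionally on $q$.

Add the resulting bounds over $\ell$. Their random parts sum to a variable with $\psi_2$ norm at most $C\sum_\ell\sigma_\ell/\sqrt{n_\ell}$. Therefore, with probability at least $1-t$,
\[
\sup_{h,\lambda}\Big|\sum_\ell(\hat F_\ell-\Ex\hat F_\ell)(h,\lambda)\Big|\le C\sum_\ell\frac{J(\cD,\sigma_\ell)+\sigma_\ell\sqrt{\log(2/(t\sigma_\ell))}}{\sqrt{n_\ell}} .
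\]
The expectations telescope to $\Ex\,r_\lambda(h,q^{m_K})$. This equals $\Ex\,r_\lambda(h,q)$ if $m_K=M$, and otherwise is within $C\omega(m_K^{-1/2})$ of it by Lemma~\ref{lem:sub}. Both $R(h)$ and $\hat R(h)$ are infima over $\lambda\in[0,1/\eps]$, so they differ by at most the uniform distance between their objectives. This proves the theorem for the exact metric.

Now consider the learned metric. As \citet{bower} observe, A2 gives $|\hat d_\cQ-d_\cQ|\le\eta_d$, because both are infima over the same couplings. Hence $|\hat r_\lambda-r_\lambda|\le\eta_d/\eps$ for $\lambda\le1/\eps$. The objective of Algorithm~\ref{alg} contains $2K+1$ averages of such terms, which gives $\kappa=2K+1$. If $\hat d_\cX$ is independent of the sample, condition on it and apply the first part with $\hat d_\cX$ as the fair metric. The population regularizers of the two metrics differ by at most $\eta_d/\eps$, which gives $\kappa=1$.
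\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Take $K=\lceil\log_4\min\{M,n\}\rceil$ and
\[
m_\ell=\min\{4^\ell,M\},\qquad w_\ell=2^{-\ell/2}+\frac1{K+1},\qquad n_\ell=\Big\lceil\frac{n(\ell+1)}{4^\ell w_\ell^2}\Big\rceil .
\]
Then $\sigma_\ell=2^{1-\ell}$ for $\ell\ge1$. The $\ell$-th numerator in Theorem~\ref{thm:main} is at most $C2^{-\ell}\sqrt{(\ell+1)(p+\log(2/t))}$. The $\ell$-th term is therefore at most $Cw_\ell\sqrt{(p+\log(2/t))/n}$, and $\sum_\ell w_\ell\le5$. If $m_K<M$ then $m_K\ge n$, so the bias is at most $Cn^{-1/2}$. Finally,
\[
\sum_\ell n_\ell\le\sum_\ell\big(n(\ell+1)2^{-\ell}+1\big)\le Cn,\qquad
\sum_\ell n_\ell m_\ell\le\sum_\ell\big(n(K+1)^3+4^\ell\big)\le Cn(K+1)^4.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:minimax}: upper bounds}

Take a minimal cover of $\cD$ by balls of radius $\tau/4$, and keep one model from each ball. By \eqref{eq:lip}, the regularizer of any model is within $\tau/2$ of that of its representative. It suffices to estimate $R$ on the representatives to accuracy $\tau/2$. Their entropy at scale $u$ is at most $\cE(\max\{u,\tau/4\})$.

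Let $m_\ell=\min\{4^\ell,M\}$ and $K=\lceil\log_4\min\{M,C_1\tau^{-2}\}\rceil$, with $C_1$ large enough that the bias in Theorem~\ref{thm:main} is at most $\tau/4$. For $t=1/10$, the $\ell$-th numerator is at most $CA_\ell$, where
\[
A_\ell=\int_0^{\sigma_\ell}\sqrt{\cE(\max\{u,\tau/4\})}\,du+\sigma_\ell\sqrt{\ell+1}.
\]
Choose weights $w_\ell\propto(m_\ell A_\ell^2)^{1/3}$ summing to $1$, and let $n_\ell=\lceil C_2A_\ell^2/(w_\ell\tau)^2\rceil$. For $C_2$ large, the sum in Theorem~\ref{thm:main} is at most $\tau/4$. Since $\sum_\ell m_\ell\le C\tau^{-2}$ and $A_0\ge1$, the number of reads is at most
\begin{equation}\label{eq:cost}
C\tau^{-2}\Big(\sum_{\ell=0}^K(m_\ell A_\ell^2)^{1/3}\Big)^3 .
\end{equation}

For (a), note that $m_\ell\le\min\{M,4\sigma_\ell^{-2},C\tau^{-2}\}$. Hence $m_\ell u^2\le C\min\{1,Mu^2\}$ for $\tau/4\le u\le\max\{\sigma_\ell,\tau/4\}$. On this range $\sqrt{m_\ell\cE(u)}\le C\sqrt{S(\tau/4)}/u$. Integrating, and using $S\ge1$ and $K+1\le C\log(1/\tau)$, we get $m_\ell A_\ell^2\le CS(\tau/4)\log^2(1/\tau)$. Then \eqref{eq:cost} gives the upper bound in (a).

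For (b) with $a<2$, we have $A_\ell\le C_a\sigma_\ell^{1-a/2}$, so $m_\ell A_\ell^2\le C_a2^{a\ell}$. For $a>2$, we have $A_\ell\le C_a\tau^{1-a/2}$, so $m_\ell A_\ell^2\le C_a4^\ell\tau^{2-a}$. In both cases the sum in \eqref{eq:cost} is bounded by a geometric series. Since $4^K\le C\min\{M,\tau^{-2}\}$, the upper bounds in (b) follow.\qed

\subsection{Proof of Theorem \ref{thm:minimax}: lower bounds}\label{app:lower}

Fix $u\in[3840\tau,1]$, and set
\[
k=\lfloor\cE(u)\rfloor,\qquad v=u/8,\qquad\zeta=240\tau/v\le1/2 .
\]

\emph{Step 1: the problem.} An item is a triple $(i,z,s)\in[k]\times\{0,1\}^2$, where $i$ is a type and $s$ is a sensitive attribute. The fair distance between two items is $0$ if they agree in $(i,z)$, and $\eps/\tau$ otherwise. Let $d_\cY$ be the distance $W$ between empirical score distributions, which belongs to the Lipschitz case. For $w\in\{0,1\}^k$, define
\[
h_w(i,0,0)=0,\qquad h_w(i,0,1)=\tfrac12+vw_i,\qquad h_w(i,1,0)=\tfrac12,\qquad h_w(i,1,1)=0 .
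\]
Write $d_{h_w}(q,q')$ as the $L^1$ distance between two distribution functions. The part over $[0,\frac12)$ does not depend on $w$, and the rest lies in $[0,v]$. So $\cD$ has at most $2^k$ elements and diameter at most $v\le u$. Thus $\log N(\cD,\cdot)\le\cE$.

\emph{Step 2: the regularizer.} Consider a query whose items all have type $i$ and $s=0$. Let $\bar z$ be the fraction with $z=1$. At zero cost the adversary can only reorder items and flip $s$. Suppose it flips items with $z=0$ and $z=1$ that make up fractions $f_0\le1-\bar z$ and $f_1\le\bar z$ of the list. Then $d_{h_w}=\frac12|f_0-f_1|+vw_if_0$. This is convex in $(f_0,f_1)$, and checking the four corners, with $v\le\frac12$, shows that its maximum is
\[
\phi_{w_i}(\bar z)=\max\big\{(1-\bar z)(\tfrac12+vw_i),\ \bar z/2\big\}.
\]
For a general $q'$, an optimal matching changes $(i,z)$ on a fraction $\tau d_\cQ(q,q')/\eps$ of the items. Restoring those items alters $d_{h_w}$ by at most that fraction. So for any $Q$ supported on such queries,
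\begin{equation}\label{eq:approx}
0\le R(h_w)-\Ex_Q\,\phi_{w_i}(\bar z)\le\tau .
\end{equation}
The difference $\phi_1-\phi_0$ lies in $[0,v]$. It is at least $v/2$ for $\bar z\le\frac12$, and it vanishes for $\bar z\ge\frac12+v$.

\emph{Step 3: the distributions.} Let $\delta=v+2/\sqrt M$ if this is at most $\frac14$, and $\delta=\frac12$ otherwise. For $\theta\in\{\pm1\}^k$, a query from $Q_\theta$ is drawn as follows. Choose its type $i$ uniformly. Choose a hidden sign $b$ with mean $\zeta\theta_i$. Then draw the bits $z_1,\dots,z_M$ independently with mean $\frac12-b\delta$, and set every $s$ to $0$.

Let $\Delta_\pm=\Ex[(\phi_1-\phi_0)(\bar z)\mid b=\pm1]$ and $\Delta=\Delta_+-\Delta_-$. If $\delta\le\frac14$, Chebyshev's inequality gives $\Delta_+\ge\frac{15}{16}\cdot\frac v2$ and $\Delta_-\le\frac v{16}$. If $\delta=\frac12$, then $\Delta=v$. In both cases $\Delta\ge v/4$.

Up to a term that does not depend on $w$,
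\[
\Ex_{Q_\theta}\phi_{w_i}(\bar z)-\Ex_{Q_{\theta'}}\phi_{w_i}(\bar z)=\frac{\zeta\Delta}{2k}\sum_{j=1}^kw_j(\theta_j-\theta_j').
\]
As $w$ varies, the largest and smallest values of the right side differ by $\zeta\Delta\,H(\theta,\theta')/k$, where $H$ is the Hamming distance. Writing $R_\theta$ for the regularizer under $Q_\theta$, we get from \eqref{eq:approx}
\[
\max_w|R_\theta(h_w)-R_{\theta'}(h_w)|\ge30\tau H(\theta,\theta')/k-\tau .
\]
Given a $\tau$-accurate procedure, let $\hat\theta$ minimize $\max_w|R_{\hat\theta}(h_w)-\hat R(h_w)|$. When the procedure succeeds, $R_{\hat\theta}$ is within $2\tau$ of $R_\theta$, so $H(\hat\theta,\theta)\le k/10$. Thus $\Ex_\theta H(\hat\theta,\theta)\le k/5$ for all $\theta$.

Let $\mathbb P_\theta$ be the law of the transcript, and let $\theta^i$ be $\theta$ with its $i$-th sign flipped. The probabilities of getting the $i$-th sign wrong under $\theta$ and $\theta^i$ sum to at least $1-\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta^i})$. As in Assouad's lemma, the average of these total variation distances over $\theta$ and $i$ is therefore at least $3/5$. The inequalities of Pinsker and Jensen give
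\begin{equation}\label{eq:kl}
\frac1{k2^k}\sum_{\theta}\sum_{i=1}^k\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_{\theta^i})\ge c .
\end{equation}

\emph{Step 4: the information in one read.} We bound these divergences by the chain rule. Types have the same conditional law under $\theta$ and $\theta^i$. So do repeated reads, and bits from queries whose type is not $i$.

Suppose $\delta\le\frac14$, and consider a new bit from a query of type $i$. Let $\Lambda$ be half the log-likelihood ratio of $b=1$ to $b=-1$ for the bits already read from that query. It does not depend on $\theta$. Given the transcript, the new bit has mean
\[
\tfrac12-\delta\tanh\big(\Lambda+\operatorname{artanh}(\zeta\theta_i)\big)\in[\tfrac14,\tfrac34].
\]
Flipping $\theta_i$ changes this mean by at most $4\delta\zeta$, so the read contributes at most $C\zeta^2\delta^2$. If $\delta=\frac12$, the first bit of a query determines the others and contributes at most $C\zeta^2$, so the same bound holds.

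Each read concerns only one type. For a procedure with at most $B$ reads, the left side of \eqref{eq:kl} is therefore at most $C\zeta^2\delta^2B/k$. Since $\delta\le2(v+2/\sqrt M)$,
\[
B\ge\frac{ck}{\zeta^2\delta^2}\ge c\,\tau^{-2}\cE(u)\min\{1,Mu^2\}.
\]
Optimizing over $u$ proves the lower bound in (a). For (b), take $u=\max\{3840\tau,M^{-1/2}\}$ if $a<2$, and $u=3840\tau$ if $a>2$.

For (c), a procedure that reads from at most $n$ queries can be simulated from $n$ independent copies of the pair (type, hidden sign). The laws of one pair under $\theta$ and $\theta^i$ have divergence at most $C\zeta^2/k$. So \eqref{eq:kl} gives $n\ge ck/\zeta^2\ge c\tau^{-2}u^2\cE(u)$.\qed

\paragraph{The bias of plain subsampling} The same problem shows that the bias term in Theorem~\ref{thm:main} has the right order. Take $w=0$, let $M$ be even, and let $Q$ be a point mass at a query with $\bar z=\frac12$. By \eqref{eq:approx}, $R(h_0)\le\frac14+\tau$, where $\tau$ may be arbitrarily small. Since $\phi_0(\bar z)=\frac14+\frac12|\bar z-\frac12|$, Khintchine's inequality gives $\Ex\hat R(h_0)\ge\frac14+c/\sqrt m$ when $K=0$ and $m_0=m<M$.

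\subsection{Proof of Proposition \ref{prop}}

The proof of Theorem~\ref{thm:main} carries over once Lemma~\ref{lem:sub} is proved with $\delta=m^{-1/2}\log(em)$ in place of $m^{-1/2}$. Let $\cF$ now be the set of 1-Lipschitz functions $[0,1]^2\to[0,2]$, and define $\Gamma_2$ using
\[
f^\nu(x)=\sup_{x'}\{f(h(x),h(x'))-\nu d_\cX(x,x')\}.
\]
Repeat Step 1 of Lemma~\ref{lem:transfer} with $\gamma=\gamma_{h(q),h(q')}$ in place of $\alpha_{q'}$. Here $\beta_U$ is the law of $(h(\tilde x_j),h(x'))$ for $j$ uniform and $x'\sim U_j$. Inequality \eqref{eq:weak} follows by averaging over the pairs $(x_j,x_j')$, and the minimax argument is unchanged.

In Step 2, use symmetrization and Dudley's bound on a minimal $k^{-1/2}$-net of $\cF$. Both need only independence of the $\tilde x_j'$. Since $\log N(\cF,u)\le Cu^{-2}$, they give $\Ex\,W(\beta_U,\tilde\gamma)\le Ck^{-1/2}\log(ek)\le C\delta$. So some $\tilde q'$ satisfies
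\[
W(\gamma,\tilde\gamma)+\nu d_\cQ(\tilde q,\tilde q')\le\nu d_\cQ(q,q')+\Gamma_2+C\delta .
\]
No reordering is needed, and Step 4 yields $\sup_\lambda|r_\lambda(h,q)-r_\lambda(h,\tilde q)|\le\omega(\delta)(C+\Gamma_2/\delta)$.

Finally, replacing $\cF$ by a minimal $m^{-1/2}$-net changes $\Gamma_2$ by at most $Cm^{-1/2}$, and the net has entropy integral at most $C\log(em)$. Lemma~\ref{lem:max} then gives $\|\Gamma_2(q,q^m)\|_{\psi_2}\le C\delta$, as required.\qed

\end{document}
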